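# Telling dispersion effects from location effects: variable selection in proper dispersion models with many active covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In joint models for mean and dispersion, an error in the fitted mean looks like dispersion. We study how large a dispersion effect must be in order to be identified despite this confounding. There are $n$ observations, $p$ candidate covariates for the mean and $q$ for the dispersion. Put $L=\log(n+p+q)$ and $\lambda=(L/n)^{1/2}$. The mean has at most $s$ coefficients above a constant times $\lambda$, plus a remainder of $\ell_1$ norm at most $r\le s\lambda$. The dispersion has $s_2\le s$ nonzero coefficients. We assume bounded deterministic designs with a restricted eigenvalue condition, bounded linear predictors, analytic links, and $sL\log^6n=o(n)$. For the normal, gamma, inverse Gaussian, lognormal and simplex models, a sequence of convex programs recovers the dispersion effects exactly once they exceed a constant times $\lambda(1+r\sqrt{s_2})$. The number of strong location effects does not enter this threshold. In the normal model with $n^3\le p=q\le e^{\sqrt n}$, there are admissible designs for which every procedure needs a constant times $\lambda(1+r)$. In that setting the threshold is therefore minimax when $s_2$ or $r\sqrt{s_2}$ is bounded.

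**MSC subject classifications:** Primary 62J12, 62J07; secondary 62C20.

**Keywords and phrases:** Dispersion effects, Fisher-orthogonality, minimax signal strength, penalization, proper dispersion models, variable selection.

## 1. Introduction

### 1.1. From orthogonal parameters to confounded effects

Extended quasi-likelihood ([14]) and double generalized linear models ([20]) describe a response by two regressions, one for its mean and one for its dispersion. Antoniadis, Gijbels, Lambert-Lacroix and Poggi [1] based this approach on proper dispersion models ([11]) and added a penalty to each regression. They point to the allocation of covariates between the two parts as an important practical question. Their selection theorem concerns a local maximizer of the penalized likelihood, and requires $(p+q)^5/n\to0$. Fisher-orthogonality is the reason given for treating the two regressions separately.

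Orthogonality, however, is a first order property. An error in the mean enters the deviances through its square, and squares do not average out. There are two sources of such errors: location effects that have been missed, and noise in those that have been fitted. The resulting confusion of location and dispersion effects is an old concern in industrial experiments ([4], [16]).

With $s$ location effects, the two sources can contribute about $s\log p/n$ and $s/n$ respectively. Both are negligible for small $s$. When $s$ is much larger than $\sqrt n$, either can exceed the sampling error of a dispersion coefficient. We show that the first source is a real obstruction and that the second is not.

### 1.2. Variable selection with many active covariates

Penalized estimation of mean and variance in the normal model is studied in [6] and [19]. The general theory of nonconvex penalties ([8], [9], [13]) obtains exact selection by reproducing the unpenalized estimator on the true support. Section 2.2 shows that this estimator can itself give a dispersion effect the wrong sign when $s$ is large.

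For a linear mean and a constant variance, much is known. The scaled lasso estimates the variance with a bias of order $s\log p/n$ ([23]), refitting removes the bias if no effect is missed ([7]), and lower bounds are given in [10] and [26]. Refitting relies on an exact correction for degrees of freedom. With nonlinear links and general deviances, the usual corrections are only approximate ([21]).

Higher order corrections have been developed for problems without selection. For identically distributed data, the jackknife gives asymptotically normal Z-estimators up to dimension about $n^{2/3}$ ([12]). Sufficiently smooth functionals of a mean can be handled up to dimension $o(n/\log^2n)$ ([5]). Estimating equations orthogonal to any fixed order are constructed in [3].

We allow an unknown support, a deterministic design and more covariates than observations. We use the notation of the abstract. Under the conditions listed there, and stated precisely in the Appendix, the contributions are as follows.

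(i) Dispersion effects of size a constant times $\lambda(1+r\sqrt{s_2})$ are recovered exactly. For $r=0$, both supports are recovered at signal strength of order $\lambda$, with $s$ nearly linear in $n/L$ (Theorem 4.1).

(ii) In the normal model with $n^3\le p=q\le e^{\sqrt n}$, signal strength of order $\lambda(1+r)$ is necessary for some admissible designs (Theorem 4.2).

(iii) If $r=0$ and $sL^2\log^6n=o(n)$, contrasts of the estimated dispersion coefficients have a linear expansion in the deviances at the true mean (Theorem 4.3).

The procedure multiplies the terms of the estimating equations by random complex weights. Removing bias with complex noise goes back to work on measurement error ([22], [15]), where imaginary Gaussian noise is added to the data. Our treatment of the penalty follows multi-stage convex relaxation ([28]) and the homotopy method of [27].

Section 2 describes the model and Section 3 the procedure. Section 4 states the theorems and derives them from two propositions, which are proved in Sections 5 and 6. Section 7 discusses what remains open.

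## 2. Proper dispersion models and their two submodels

### 2.1. Three moment identities

A regular proper dispersion model has density

$$f(y;\mu,\phi)=c(\phi)V(y)^{-1/2}\exp\{-d(y,\mu)/(2\phi)\}.$$

Since $c$ does not depend on $\mu$,

$$\mathbb E\exp\{u\,d(Y,\mu)/2\}=c(\phi)\big/c\big((\phi^{-1}-u)^{-1}\big),\qquad u<1/\phi. \tag{2.1}$$

The expected deviance is thus an analytic function of $\phi$ alone. Its derivative is $\operatorname{Var}\{d(Y,\mu)\}/(2\phi^2)>0$.

Let $Y_1,\dots,Y_n$ be independent, with

$$g_1(\mu_i)=\eta_i=x_i^T\beta,\qquad g_2(\phi_i)=\zeta_i=z_i^T\gamma .$$

The vectors $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$ are the rows of deterministic matrices $X$ and $Z$, whose columns are denoted by $X_j$ and $Z_j$. Write $D(y,\eta)=d(y,g_1^{-1}(\eta))$, and let $D'$ be its derivative in $\eta$. For the models in Table 1,

$$D(y,\eta)=\sum_{c=1}^{k_0}t_c(y)f_c(\eta). \tag{2.2}$$

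Moreover, for known functions $M_1$ and $M_2$,

$$\mathbb E\,t_1(Y_i)=M_1(\eta_i),\qquad \mathbb E\,D(Y_i,\eta_i)=M_2(\zeta_i),\qquad \mathbb E\,D'(Y_i,\eta_i)=0. \tag{2.3}$$

Here $M_1=g_1^{-1}$, except in the lognormal model, where $M_1=\log g_1^{-1}$. The last identity is Bartlett's, and is the source of Fisher-orthogonality.

**Table 1.** *Unit deviances and the nonconstant statistics in (2.2).*

| model | $d(y,\mu)$ | $t_1(y)$ | other statistics |
|---|---|---|---|
| Normal | $(y-\mu)^2$ | $y$ | $y^2$ |
| Gamma | $2\{y/\mu-\log(y/\mu)-1\}$ | $y$ | $\log y$ |
| Inverse Gaussian | $(y-\mu)^2/(\mu^2y)$ | $y$ | $1/y$ |
| Lognormal | $(\log y-\log\mu)^2$ | $\log y$ | $\log^2y$ |
| Simplex | $(y-\mu)^2/\{y(1-y)\mu^2(1-\mu)^2\}$ | $y$ | $1/y,\ 1/(1-y)$ |

In each row, $|t_c(y)|\le C\{1+d(y,\mu)\}$ for $\mu$ in a compact set, so (2.1) gives exponential moments. Conditions 1 and 2 of the Appendix therefore hold when the linear predictors lie in compact intervals on which the inverse links are analytic with positive derivative.

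Our upper bounds use the likelihood only through these conditions. They also apply to quasi-likelihood models in which the expected deviance follows a regression, provided the tail condition holds.

### 2.2. The bias of maximum likelihood

Consider the normal model with identity and logarithmic links. Let the mean design have rank $s=o(n)$ and vanish on the second half of the sample. Let the only dispersion covariate be the indicator of the first half. With both supports known, the maximum likelihood estimator is distributed as

$$\gamma_1+\log\big(2\chi^2_{n/2-s}/n\big)=\gamma_1-\{2+o(1)\}\,s/n+O_P(n^{-1/2}).$$

If $s/\sqrt{nL}\to\infty$, the effect $\gamma_1=s/n$ is much larger than $\lambda$. Yet it is estimated with the wrong sign, with probability tending to one. Residual maximum likelihood repairs this example because the mean is linear. The procedure below does not need linearity.

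## 3. Estimation and variable selection

Put $m=n+p+q$, so that $L=\log m$ and $\lambda=(L/n)^{1/2}$. For $u,v\in\mathbb C^n$, let $\langle u,v\rangle=n^{-1}\sum_i\bar u_iv_i$, with norm $\|\cdot\|_n$. Matrices carry the operator norm.

Independently of the data, draw independent weights $\omega_i=3e^{\mathrm i\vartheta_i}$, where $\vartheta_i$ has density $(1+\frac23\cos\vartheta)/(2\pi)$ on $[0,2\pi)$. Then

$$\mathbb E\,\omega_i=1,\qquad \mathbb E\,\omega_i^k=0\quad(k\ge2). \tag{3.1}$$

Hence $\mathbb E\{\omega_iF(\omega_i)\}=F(0)$ for every polynomial $F$. Informally, a weighted residual behaves on average as if its observation had been left out of the fit.

Both submodels are fitted by one routine. Its inputs are a design $X$, responses $y\in\mathbb C^n$, a function $M$ analytic near an interval $\mathcal I$, and a level $\ell\in[\lambda,1]$. It uses constants $\tau,\varepsilon\in(0,1]$ and $a\ge1$. Define

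$$R_i(b)=\omega_i\{y_i-M(x_i^Tb)\},\qquad \mathcal C=\{b\in\mathbb C^p:\operatorname{dist}(x_i^Tb,\mathcal I)\le\varepsilon\text{ for all }i\}.$$

Start from a point $b^0$ of smallest $\ell_1$ norm in the convex set $\mathcal C$. Put $\ell_t=\max\{\ell,(1-1/n)^t\}$. Let $F_t=\emptyset$ while $\ell_t>\ell$, and $F_t=\{j:|b^t_j|>a\ell\}$ afterwards. Iterate

$$b^{t+1}\in\arg\min_{b\in\mathcal C}\Big\{\tfrac12\|Xb-Xb^t-\tau R(b^t)\|_n^2+\ell_t\sum_{j\notin F_t}|b_j|\Big\}. \tag{3.2}$$

Each step is a convex program of lasso type. The output is

$$\hat b=n^{-2}\sum_{t=n^2}^{2n^2-1}b^t,\qquad \hat S=\{j:|\hat b_j|>a\ell\}.$$

The routine is called twice, with the same weights. The intervals $\mathcal I_1,\mathcal I_2$ are those of Condition 2.

1. *Mean submodel.* Use $X$, the responses $t_1(Y_i)$, $M_1$, $\mathcal I_1$ and a level $\lambda_1$. Call the output $(\hat b_1,\hat S_1)$.
2. *Dispersion submodel.* Use $Z$, the responses $D(Y_i,x_i^T\hat b_1)$, $M_2$, $\mathcal I_2$ and a level $\lambda_2$. Call the output $(\hat b_2,\hat S_2)$.

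The estimates $\hat\beta$ and $\hat\gamma$ are the real parts of $\hat b_1$ and $\hat b_2$, set to zero outside $\hat S_1$ and $\hat S_2$. Note that the second call uses the complex vector $\hat b_1$.

## 4. Theoretical results

Constants depend only on the constants and functions in the Appendix, and $C$ may change from line to line. The symbol $\triangle$ denotes the symmetric difference.

**Theorem 4.1.** *Assume Conditions 1–5. There are constants $\tau,\varepsilon,a,C_1,C_2,C$ such that the following holds for large $n$, with $\lambda_1=C_1\lambda$. Suppose that for a set $S_1$ with $|S_1|\le s$,*

$$\min_{j\in S_1}|\beta_j|\ge3a\lambda_1,\qquad \sum_{j\notin S_1}|\beta_j|\le r\le s\lambda .$$

*Suppose that $\gamma$ has support $S_2$ of size $s_2\le s$, and that*

$$C_2\lambda(1+r)\le\lambda_2\le1,\qquad \min_{j\in S_2}|\gamma_j|\ge3a\lambda_2 .$$

*Then, with probability at least $1-Cn^{-2}$,*

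$$|\hat S_1\triangle S_1|\le Cr/\lambda,\qquad |\hat S_2\triangle S_2|\le Cs_2(\lambda r/\lambda_2)^2 .$$

*In particular, $\hat S_2=S_2$ if $\lambda_2>(Cs_2)^{1/2}\lambda r$, and both supports are recovered if $r=0$.*

The next theorem shows that the term $\lambda r$ cannot be removed.

**Theorem 4.2.** *Consider the normal model with identity and logarithmic links. Let $n$ be even, $n^3\le p=q\le e^{\sqrt n}$, let $s$ satisfy Condition 5, and let $0\le r\le s\lambda$. Let $\Theta$ consist of the $(\beta,\gamma)$ such that $\|\beta\|_1\le r$, all linear predictors lie in $[-1,1]$, and $\gamma$ is either zero or has a single nonzero entry, of size at least $\lambda(1+r)/128$. There are designs satisfying Conditions 3 and 4, with $\kappa=1/2$, for which*

$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{\Theta}\ \mathbb P(\hat S\ne\operatorname{supp}\gamma)\ge\tfrac12 .$$

*The infimum is over all procedures, including randomized ones.*

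In the last theorem, $x_i$ and $\beta$ are restricted to $S_1$, and $z_i$ and $\gamma$ to $S_2$. Put $H_1=\sum_iM_1'(\eta_i)x_ix_i^T$ and $H_2=\sum_iM_2'(\zeta_i)z_iz_i^T$.

**Theorem 4.3.** *In Theorem 4.1, let $r=0$ and $sL^2\log^6n=o(n)$. Average $\hat\beta$ and $\hat\gamma$ over $n$ independent draws of the weights. For all deterministic sequences of nonzero vectors $u$ and $v$,*

$$u^T(\hat\beta-\beta)=u^TH_1^{-1}\sum_ix_i\{t_1(Y_i)-M_1(\eta_i)\}+o_P\big\{(u^TH_1^{-1}u)^{1/2}\big\},$$

$$v^T(\hat\gamma-\gamma)=v^TH_2^{-1}\sum_iz_i\{D(Y_i,\eta_i)-M_2(\zeta_i)\}+o_P\big\{(v^TH_2^{-1}v)^{1/2}\big\}.$$

*If the variances of $t_1(Y_i)$ and $D(Y_i,\eta_i)$ are bounded away from zero, each contrast divided by the standard deviation of its leading term is asymptotically standard normal.*

**Remark 4.1.** When $\gamma\neq0$, the restriction $\lambda_2\le1$ is automatic for large $a$, since Conditions 2 and 4 bound $\|\gamma\|_2$. If the remainder of $\beta$ consists of $k$ effects of order $\lambda$ and $s_2$ is bounded, the threshold in Theorems 4.1 and 4.2 is of order

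$$\sqrt{L/n}+kL/n .$$

Thus only the weak location effects are paid for.

### 4.1. Two propositions

We first reduce to bounded data. Let $\mathbf t_i=(t_c(Y_i))_c$. Let $E_i$ be the union of $\{\|\mathbf t_i\|_2>C\log n\}$ and an independent event of probability $n^{-3}$. For large $C$, Condition 1 gives $n^{-3}\le\mathbb P(E_i)\le2n^{-3}$ and $\|\mathbb E(\mathbf t_i\mid E_i)\|_2\le C\log n+1$.

On $E_i$, replace $\mathbf t_i$ by this conditional mean. This preserves (2.3), does not increase second moments, and changes the data with probability at most $2n^{-2}$. For Theorems 4.1 and 4.3 we may therefore assume that all $t_c(Y_i)$ and all

$$\xi_{ic}=t_c(Y_i)-\mathbb E\,t_c(Y_i)$$

are bounded by $B=C\log n$. Both propositions assume this bound, Conditions 1–5, and that $n$ is large.

The first proposition provides near roots $\beta^*,\gamma^*$ of the weighted equations on $S_1$ and $S_2$. The additional vectors $\nu^j$ will carry orthogonality over to the fitted mean.

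**Proposition 4.1.** *Let $|S_1|,|S_2|\le s$. There are random complex vectors $\beta^*,\gamma^*,\nu^1,\dots,\nu^q$, with $\beta^*-\beta$ and $\nu^j$ supported on $S_1$ and $\gamma^*-\gamma$ supported on $S_2$, that have the following properties. Put $\eta_i^*=x_i^T\beta^*$ and*

$$\begin{aligned}R^1_i&=\omega_i\{t_1(Y_i)-M_1(\eta^*_i)\},\\ R^2_i&=\omega_i\{D(Y_i,\eta_i^*)-M_2(z_i^T\gamma^*)\},\\ R^{3,j}_i&=\omega_i\{z_{ij}D'(Y_i,\eta_i^*)-M_1'(\eta_i^*)\,x_i^T\nu^j\}.\end{aligned}$$

*With probability at least $1-Cn^{-2}$:*

*(a) All entries of $\beta^*-\beta$, $\gamma^*-\gamma$ and $\nu^j$ have modulus at most $C\lambda$. Those of $X(\beta^*-\beta)$, $Z(\gamma^*-\gamma)$ and $X\nu^j$ have modulus at most $\varepsilon/2$.*

*(b) The numbers $|\langle X_l,R^1\rangle|$, $|\langle X_l,R^{3,j}\rangle|$ and $|\langle Z_l,R^2\rangle|$ are at most $C\lambda$ for all $j,l$. The first two are at most $m^{-6}$ for $l\in S_1$, and so is the third for $l\in S_2$.*

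*(c) For given $u,v$, the expansions of Theorem 4.3 hold for $\beta^*,\gamma^*$, with the $i$th summand multiplied by $\omega_i$, and with a factor at most $C(sL^2\log^6n/n)^{1/2}$ in place of $o_P(1)$.*

The second proposition says that the routine finds such a root. Put

$$\|u\|_*=\|Xu\|_n+\|u\|_1/\sqrt s .$$

**Proposition 4.2.** *Let $X,M,\mathcal I,(\eta_i)$ stand for either submodel. There are constants $\tau,\varepsilon,a$ and an event of probability at least $1-Cn^{-2}$, depending only on the weights, on which the following holds for all responses and all $\ell\in[\lambda,1]$. Let $|S|\le s$, $\upsilon\le\ell/2$ and $b^*\in\mathbb C^p$ satisfy*

$$\max_i|x_i^Tb^*-\eta_i|\le\varepsilon/2,\qquad\min_{j\in S}|b_j^*|\ge2a\ell,\qquad\|b^*_{S^c}\|_1\le r\le s\ell,$$

$$\max_{j\in S}|\langle X_j,R(b^*)\rangle|\le\upsilon,\qquad\max_{j\notin S}|\langle X_j,R(b^*)\rangle|\le\ell/2 .$$

*Put $\Phi=\upsilon|S|^{1/2}+(\ell r)^{1/2}+n^{-3}$ and $\Delta=\hat b-b^*$. Then*

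$$\|\Delta\|_2+\|\Delta\|_*\le C\Phi,\qquad\|\Delta_{S^c}\|_1\le C\Phi^2/\ell,\qquad|\hat S\triangle S|\le C\Phi^2/\ell^2. \tag{4.1}$$

*For every $u\in\mathbb C^p$ supported on $S$ with $\|u\|_\infty\le\ell$ and $\|Xu\|_\infty\le\varepsilon/2$,*

$$\Big|\frac1n\sum_i\omega_iM'(x_i^Tb^*)(x_i^Tu)(x_i^T\Delta)\Big|\le C\big(\Phi^2+\upsilon\|u\|_1+n^{-2}\big). \tag{4.2}$$

### 4.2. Proofs of the theorems

*Proof of Theorem 4.1.* **The mean.** For large $C_1$, Proposition 4.1 allows us to apply Proposition 4.2 with $b^*=\beta^*$, $S=S_1$, $\ell=\lambda_1$ and $\upsilon=m^{-6}$. Then $\Phi^2\le C(\lambda r+n^{-6})$, and $|\hat S_1\triangle S_1|\le Cr/\lambda+o(1)$. The left side is an integer, so doubling $C$ removes the $o(1)$.

**The effect of the fitted mean.** Let $\Delta=\hat b_1-\beta^*$. We claim that

$$\max_j\Big|\frac1n\sum_i\omega_iz_{ij}\{D(Y_i,x_i^T\hat b_1)-D(Y_i,\eta_i^*)\}\Big|\le C(\lambda r+n^{-2}). \tag{4.3}$$

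Both arguments of $D$ lie in the convex $\varepsilon$-neighbourhood of $\mathcal I_1$. The difference in braces therefore equals $D'(Y_i,\eta_i^*)x_i^T\Delta$, up to an error $CU_i|x_i^T\Delta|^2$, where $U_i=\sum_c|t_c(Y_i)|$.

Apply Lemma 6.1 below with the multipliers $U_i-\mathbb EU_i$ and $g_i(v)=v$, to the real and imaginary parts of $\Delta$. As $\mathbb EU_i\le C$, this gives

$$n^{-1}\sum_iU_i|x_i^T\Delta|^2\le C(\|\Delta\|_*+n^{-3})^2\le C\Phi^2 .$$

The linear term in (4.3) equals

$$\sum_l\Delta_l\langle X_l,R^{3,j}\rangle+\frac1n\sum_i\omega_iM_1'(\eta_i^*)(x_i^T\nu^j)(x_i^T\Delta).$$

By Proposition 4.1(b) and (4.1), the first sum has modulus at most

$$m^{-6}\|\Delta\|_1+C\lambda\|\Delta_{S_1^c}\|_1\le C(\Phi^2+n^{-2}).$$

The second satisfies the same bound, by (4.2) with $u=\nu^j$. This proves (4.3).

**The dispersion.** In the second call, (4.3) and Proposition 4.1(b) bound $|\langle Z_j,R(\gamma^*)\rangle|$ by $\upsilon=C(\lambda r+n^{-2})$ on $S_2$, and by $C\lambda(1+r)$ elsewhere. For large $C_2$, Proposition 4.2 applies with $b^*=\gamma^*$, $\ell=\lambda_2$ and no remainder outside $S_2$. It gives

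$$|\hat S_2\triangle S_2|\le Cs_2(\lambda r/\lambda_2)^2+o(1).$$

The $o(1)$ is removed as before. □

*Proof of Theorem 4.2.* Let the first $n/2$ rows of $X$ consist of independent random signs, and let its other rows be zero. Let $Z_1$ be the indicator of the first half, and fill the other columns of $Z$ with independent signs.

If $k\log p=o(n)$, all $k$-column normalized Gram matrices of a random sign matrix are, with probability tending to one, within any fixed distance of the identity ([2]). Also $\max_{j\ge2}|\langle Z_1,Z_j\rangle|=O_P(\lambda)$. Thus, with probability tending to one, $\|Xu\|_n$ and $\|Zu\|_n$ lie between $\|u\|_2/2$ and $2\|u\|_2$ whenever $u$ has at most $6400s$ nonzero entries.

Split an arbitrary $u$ into blocks of that size, in decreasing order of modulus. The Euclidean norms of all blocks but the first sum to at most $\|u\|_1/(80\sqrt s)$. Condition 4 follows with $\kappa=1/2$.

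Put $b=\lambda/4$. If $r\le1$, take $\beta=0$ and let $\gamma$ have the single entry $b$ in one of the positions $2,\dots,q$. The pairwise Kullback–Leibler divergences are at most $4nb^2=L/4$. Fano's inequality gives the assertion.

Now let $r>1$. We use a second moment argument, as in [10] and [26]. Put $k=\lfloor r/\lambda\rfloor\le s$ and $\sigma^2=kb^2$. Then $\lambda r/32\le\sigma^2=o(\log^{-6}n)$. Consider two hypotheses.

- Under $P_0$, $\gamma=0$. The vector $\beta$ equals $b$ at one uniformly chosen position in each of $k$ disjoint blocks of size $\lfloor p/k\rfloor$, and is zero elsewhere.
- Under $P_1$, $\beta=0$, and the only nonzero entry of $\gamma$ is $\gamma_1=\log(1+\sigma^2)\ge\lambda(1+r)/128$.

Here $P_0,P_1$ are joint laws of designs and responses. Under $P_0$ we have $\|\beta\|_1\le r$, and Hoeffding's inequality gives $\|X\beta\|_\infty\le1$ with probability tending to one. The second half of the responses has the same law under both hypotheses and can be ignored.

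Let $f_l$ be the density of a standard normal variable plus $b$ times a sum of $k-l$ independent signs. Under $Q$, let the responses be independent with density $f_0$, and independent of the designs.

Suppose two draws of $\beta$ share $l$ positions. Let $W,W'$ be independent copies of $b$ times a sum of $l$ signs. Each observation contributes to the second moment of $dP_0/dQ$ the factor

$$\mathbb E\int\frac{f_l(y-W)^2}{f_0(y)}dy\le\mathbb E\int\frac{f_l(y-W)^2}{f_l(y-W')}dy\le\mathbb Ee^{(W-W')^2}\le e^{4lb^2}.$$

The first step is Jensen's inequality, since $f_0(y)=\mathbb Ef_l(y-W')$. The second holds because convolution reduces $\chi^2$ divergence. The third uses the sub-Gaussian bound $(1-4lb^2)^{-1/2}$. The overlap $l$ is binomial, so

$$1+\chi^2(P_0,Q)\le\big(1+e^{2nb^2}/\lfloor p/k\rfloor\big)^k\le\exp(2k^2m^{1/8}/p)\to1 .$$

It remains to compare $Q$ and $P_1$. Relative to $N(0,1)$, the mixture $\frac12N(b,1)+\frac12N(-b,1)$ has density $e^{-b^2/2}\cosh(by)\ge e^{-b^2/2}$. The density of $N(0,1+b^2)$ relative to $N(0,1)$ has the same Hermite coefficients below degree four, and differs from it by $O(b^4)$ in $L^2$. Their Hellinger distance is therefore $O(b^4)$.

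Replacing the $k$ signs by normal variables one at a time, we find that $f_0$ is within Hellinger distance $Ckb^4$ of $N(0,1+\sigma^2)$. Hence

$$\operatorname{TV}(Q,P_1)\le C\sqrt n\,kb^4\le C\sigma^2L/\sqrt n\to0 .$$

Thus $\operatorname{TV}(P_0,P_1)\to0$. By Markov's inequality, we can fix designs satisfying Condition 4 for which the conditional total variation tends to zero and the prior mass of $\Theta$ tends to one. The two hypotheses have different dispersion supports, which completes the proof. □

*Proof of Theorem 4.3.* With probability $1-O(n^{-1})$, the proof of Theorem 4.1 applies to all $n$ draws. Since $r=0$, the supports are correct, and (4.1) gives

$$\|\hat b_1-\beta^*\|_2+\|\hat b_2-\gamma^*\|_2\le Cn^{-3/2}.$$

This error is negligible because $\|H_1\|,\|H_2\|\le Cns\le Cn^2$. Average Proposition 4.1(c) over the draws and take real parts. The averaged weights are independent of the data and differ from one by $O(n^{-1/2})$ in $L^2$, so they may be replaced by one.

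For normality, note that $|u^TH_1^{-1}x_i|^2\le C(s/n)\,u^TH_1^{-1}u$ by Conditions 3 and 4, and likewise for $H_2$. Lyapunov's theorem applies. □

## 5. An unbiased root of the weighted equations

This section proves Proposition 4.1. We expand the root in a power series whose coefficients all have mean zero, and then control these coefficients by concentration.

### 5.1. Null polynomials

Call a polynomial in the variables $\omega_i$ and $\omega_i\xi_{ic}$ *null* if it vanishes when all the $\xi_{ic}$ vanish. By (3.1), averaging over the weights removes every monomial of degree at least two in some $\omega_i$. If $P$ is null, $\mathbb E_\omega P$ is therefore affine in each vector $\xi_i$ and has no constant term. In particular, $\mathbb EP=0$.

Besides the true law of the $\xi_{ic}$, consider the *smooth law*, under which they are independent and uniform on $[-2k_0B,2k_0B]$. Let $\|\cdot\|_{(u)}$ be the larger of the $L^u$ norms under the two laws. Let $\nabla P$ collect the derivatives $\partial P/\partial\omega_i$ and $B\,\partial P/\partial\xi_{ic}$.

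**Lemma 5.1.** *For null polynomials $P_1,\dots,P_N$ and $u\ge1$,*

$$\big\|\max_l|P_l|\big\|_{(u)}\le C(u+\log N)^{1/2}\,\big\|\max_l\|\nabla P_l\|_2\big\|_{(u)} .$$

*Proof.* Let $G,G'$ be independent standard Gaussian vectors, and let $F$ be a Lipschitz map into a finite-dimensional normed space. Pisier's inequality ([17], Theorem 2.2) gives

$$\mathbb E\|F(G)-\mathbb EF(G)\|^u\le(\pi/2)^u\,\mathbb E\|F'(G)G'\|^u .$$

We use it with the maximum norm. Given $G$, the norm on the right is a maximum of $N$ moduli of complex Gaussian variables. Its $L^u$ norm is at most $C(u+\log N)^{1/2}$ times their largest standard deviation.

The density of $\vartheta_i$ is bounded below, so $\omega_i$ is a Lipschitz function of a Gaussian variable. Under the smooth law, so is $\xi_{ic}/B$. This proves the bound for the smooth law. Conditioning on $\xi$ proves it for $P_l-\mathbb E_\omega P_l$ under the true law.

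It remains to treat $\mathbb E_\omega P_l$. For a convex function $F$ and the coordinate vectors $\mathbf e_c$,

$$F(\xi_i)\le k_0^{-1}\sum_cF(k_0\xi_{ic}\mathbf e_c).$$

The expectation of each term does not decrease if $k_0\xi_{ic}$ is replaced by $k_0B$ times a random sign. The resulting vector is the conditional mean of the smooth $\xi_i$, given the sign of its $c$th entry. By Jensen's inequality, the smooth law dominates the true law in convex order.

Apply this to one $\xi_i$ at a time in $\max_l|\mathbb E_\omega P_l|^u$, which is separately convex. A last use of Jensen's inequality removes $\mathbb E_\omega$ and reduces the claim to the smooth case. □

### 5.2. Construction of the root

Let $h=Cs/n$. Let $A_i$ be real matrices with three rows and at most $3s$ columns, such that $\sum_iA_i^TA_i=\mathrm{Id}$ and $\|A_i\|^2\le h$. Let

$$\psi_i=\psi_i^0+\sum_c\xi_{ic}\psi_{ic}.$$

The functions $\psi_i^0,\psi_{ic}$ are deterministic, take values in $\mathbb C^3$, and are holomorphic and bounded by $C$ on a fixed polydisc about $0\in\mathbb C^3$. A dot denotes the Jacobian. Assume that $\psi_i^0(0)=0$, and that

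$$I=-\sum_iA_i^T\dot\psi^0_i(0)A_i$$

satisfies $\|I^{-1}\|\le C$. Put $\theta_1=I^{-1}\sum_i\omega_iA_i^T\psi_i(0)$ and $\delta=C_0B(hL)^{1/2}$, with $C_0$ chosen below. Condition 5 gives $B^2\delta\to0$.

**Lemma 5.2.** *There is a random vector $\theta^*$ for which each of the following holds with probability at least $1-Cm^{-6}$.*

*(a) $\max_i\|A_i\theta^*\|_\infty\le\delta$ and $\|\sum_i\omega_iA_i^T\psi_i(A_i\theta^*)\|_2\le m^{-6}$.*

*(b) For a fixed unit vector $u$, $|u^T(\theta^*-\theta_1)|\le C\sqrt L\,B^2\delta$ and $|u^T\theta^*|\le C\sqrt L$.*

*(c) For fixed $\alpha_i\in\mathbb R^3$ with $\sum_i\|\alpha_i\|_2^2\le1$ and $\|\alpha_i\|_2^2\le h$, $|\sum_i\omega_i\alpha_i^T\psi_i(A_i\theta^*)|\le C\sqrt L$.*

*Proof.* **Step 1: a formal solution.** For a formal variable $w$, let

$$V_i=(1-w)\psi_i^0+w\omega_i\psi_i .$$

Consider the equation

$$\sum_iA_i^TV_i(A_i\theta)=0,\qquad\theta=\sum_{k\ge1}w^k\theta_k . \tag{5.1}$$

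Its coefficient of $w^k$ is $-I\theta_k$ plus a polynomial in $\theta_1,\dots,\theta_{k-1}$, the $\omega_i$ and the $\omega_i\xi_{ic}$. So there is a unique formal solution, whose first coefficient is the $\theta_1$ defined above. When $\xi=0$, the solution is zero. Hence all coefficients of $\theta$ and of $V_i(A_i\theta)$ are null polynomials.

Put $K=\lceil7L\rceil$ and $\theta^*=\theta_1+\dots+\theta_K$.

**Step 2: a norm on series.** For a series $f=\sum_lw^lf_l$ of random matrices and $k\le K$, define

$$[\![f]\!]_k=\sum_{l=0}^ke^{2l}\big\|\,\|f_l\|\,\big\|_{(K/l)},$$

where $K/0=\infty$. Hölder's inequality gives $[\![fg]\!]_k\le[\![f]\!]_k[\![g]\!]_k$.

Let $A$ be the matrix obtained by stacking the $A_i$, and let $\Lambda=\operatorname{diag}(A\theta)$. Suppose that $[\![\Lambda]\!]_k\le\delta$. Let $\varphi_i$ be holomorphic matrix functions of fixed size, possibly random, and bounded by $CB$ on a fixed polydisc. Taylor expansion and Cauchy's estimates give

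$$[\![\operatorname{diag}\{\varphi_i(A_i\theta)-\varphi_i(0)\}]\!]_k\le CB\delta. \tag{5.2}$$

We also use the matrix Bernstein inequality ([24], Theorem 1.6). Consider independent centred $d_1\times d_2$ matrices $N_i$ with $\|N_i\|\le\rho$, such that $\sum_i\mathbb EN_iN_i^*$ and $\sum_i\mathbb EN_i^*N_i$ have norm at most $v$. Then

$$\mathbb P\Big(\big\|\sum_iN_i\big\|>x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2\rho x/3}\Big).$$

The matrices $\Xi_i=\omega_i\dot\psi_i(0)-\dot\psi_i^0(0)$ are independent, centred and bounded by $CB$. Taking $v=CB^2h$ and $\rho=CBh$, we obtain

$$\Big\|\,\big\|\sum_iA_i^T\Xi_iA_i\big\|+\big\|\sum_i\alpha_i^T\Xi_iA_i\big\|\,\Big\|_{(K)}\le CB(hL)^{1/2}. \tag{5.3}$$

**Step 3: induction.** We show that $[\![\Lambda]\!]_k\le\delta$ for $k\le K$. This is trivial for $k=0$. Assume it for $k-1$. Differentiation of (5.1) gives

$$\nabla\theta=wJ^{-1}A^TG,\qquad J=-\sum_iA_i^T\dot V_i(A_i\theta)A_i. \tag{5.4}$$

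Here $G$ is block diagonal, and its $i$th block has the columns $\psi_i(A_i\theta)$ and $B\omega_i\psi_{ic}(A_i\theta)$. Let $G_0$ be its constant term, so that $\|G_0\|\le CB$. By (5.2), (5.3) and a Neumann series,

$$[\![J-I]\!]_{k-1}+[\![J^{-1}-I^{-1}]\!]_{k-1}+[\![G-G_0]\!]_{k-1}\le CB\delta .$$

Because of the factor $w$ in (5.4), it follows that

$$[\![\nabla\theta]\!]_k\le CB,\qquad[\![\nabla\theta-w\nabla\theta_1]\!]_k\le CB^2\delta. \tag{5.5}$$

For large $n$, the first constant does not depend on $C_0$.

For each $l\le k$, apply Lemma 5.1 with $u=K/l$ to the $3n$ entries of $A\theta_l$. The rows of $A$ have norm at most $\sqrt h$, so

$$[\![\Lambda]\!]_k\le C(hL)^{1/2}[\![\nabla\theta]\!]_k\le CB(hL)^{1/2}.$$

Taking $C_0$ equal to the last constant closes the induction.

**Step 4: linear statistics.** By (5.5) and Lemma 5.1,

$$[\![u^T(\theta-w\theta_1)]\!]_K\le C\sqrt L\,B^2\delta .$$

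Next let $T=\sum_i\alpha_i^TV_i(A_i\theta)$. Then

$$\nabla T=w\alpha^TG+\Big(\sum_i\alpha_i^T\dot V_i(A_i\theta)A_i\Big)\nabla\theta .$$

The constant term of the row vector in parentheses has norm at most $C$. By (5.2) and (5.3), the rest of it has $[\![\cdot]\!]_K$ at most $CB\delta$. The terms of degree at least two in $\nabla T$ thus have $[\![\cdot]\!]_K$ at most $CB^2\delta$. Lemma 5.1 gives $[\![T-wT_1]\!]_K\le C\sqrt L\,B^2\delta$, where

$$T_1=\sum_i\omega_i\alpha_i^T\psi_i(0)+\Big(\sum_i\alpha_i^T\dot\psi_i^0(0)A_i\Big)\theta_1 .$$

Under the true law, $T_1$ and $u^T\theta_1$ are sums of independent centred terms. These terms are bounded by $CB\sqrt h$ and have total variance at most $C$. By Bernstein's inequality, both sums have modulus at most $C\sqrt L$ with probability at least $1-m^{-6}$.

**Step 5: summation.** For a series without constant term, Markov's inequality with exponent $K/l$ in degree $l$ gives

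$$\sum_{l\le K}e^l\|f_l\|\le[\![f]\!]_K$$

with probability at least $1-Ke^{-K}\ge1-m^{-6}$. Together with Steps 3 and 4, this proves (b) and the first part of (a).

On the event obtained for $\Lambda$, the polynomial $\theta^{[K]}(w)=\sum_{l\le K}w^l\theta_l$ satisfies $\|A\theta^{[K]}(w)\|_\infty\le\delta$ for $|w|\le e$. The functions $V_i(A_i\theta^{[K]}(w))$ are then holomorphic and bounded by $CB$ on this disc. Up to degree $K$, their Taylor coefficients are the formal ones.

By Cauchy's estimates, their values at $w=1$ differ from the sums of these coefficients by at most $CBe^{-K}$. These values are $\omega_i\psi_i(A_i\theta^*)$. As $C\sqrt n\,Be^{-K}\le m^{-6}$, the rest of (a) follows from (5.1), and (c) follows from Step 4. □

*Proof of Proposition 4.1.* By Condition 4, the matrices $X_{S_1}^TX_{S_1}$ and $Z_{S_2}^TZ_{S_2}$ have eigenvalues at least $\kappa^2n/4$. Put

$$\tilde X=X_{S_1}(X_{S_1}^TX_{S_1})^{-1/2},\qquad\tilde Z=Z_{S_2}(Z_{S_2}^TZ_{S_2})^{-1/2}.$$

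By Condition 3, their rows have squared norm at most $Cs/n$. Let $A_i$ be block diagonal, with the $i$th rows of $\tilde X$, $\tilde Z$ and $\tilde X$ as blocks. For each $j\le q$, take

$$\psi_i(v)=\begin{pmatrix}t_1(Y_i)-M_1(\eta_i+v_1)\\D(Y_i,\eta_i+v_1)-M_2(\zeta_i+v_2)\\z_{ij}D'(Y_i,\eta_i+v_1)-M_1'(\eta_i+v_1)v_3\end{pmatrix},\qquad\psi_i^0=\mathbb E\psi_i .$$

By (2.2) and (2.3), these functions have the required form. The matrix $I$ is bounded and block lower triangular, with uniformly positive definite diagonal blocks. So Lemma 5.2 applies. The system is triangular, and the first two blocks of $\theta^*$ do not depend on $j$.

Define $X(\beta^*-\beta)$, $Z(\gamma^*-\gamma)$ and $X\nu^j$ as the images of the three blocks of $\theta^*$ under $\tilde X$, $\tilde Z$ and $\tilde X$. Assertion (a) follows from Lemma 5.2(a) and (b).

Assertion (b) follows from Lemma 5.2(c), with $\alpha$ a column of $X$ or $Z$ divided by $\sqrt n$ and placed in the relevant block. On the supports it follows from Lemma 5.2(a). At most $Cm^2$ events are involved.

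Finally, the last identity in (2.3) makes the $(2,1)$ block of $I$ vanish. The first two blocks of $\theta_1$ therefore give the leading terms in (c), and Lemma 5.2(b) bounds the remainders. □

## 6. Computation

This section proves Proposition 4.2. The weighted equations do not come from a convex loss. We show that the iteration nevertheless contracts towards $b^*$ from every starting point that it meets.

### 6.1. A uniform contraction

The first lemma adapts the chaining argument of [18].

**Lemma 6.1.** *Let $\chi_i$ be independent centred real variables bounded by $CB$. Let $g_i$ be deterministic $C$-Lipschitz functions with $g_i(0)=0$. With probability at least $1-n^{-2}$, for all real $u,v$ with $\|v\|_*\le n$,*

$$\Big|\frac1n\sum_i\chi_i(x_i^Tu)g_i(x_i^Tv)\Big|\le\varpi\|u\|_*(\|v\|_*+n^{-3}),\qquad\varpi=C\Big(\frac{sL\log^5n}n\Big)^{1/2}\to0 .$$

*Proof.* Let $\mathcal V=\{Xu:\|u\|_*\le1\}$. It is contained in the convex hull of the vectors $\pm\sqrt sX_j$. By sampling these vectors and using Hoeffding's inequality, every point of $\mathcal V$ is within maximum distance $x$ of an average of $\lceil Cs\log n/x^2\rceil$ of them. So the covering numbers satisfy

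$$\log N(\mathcal V,\|\cdot\|_\infty,x)\le CsL\log n/x^2\qquad(x\le2\sqrt s).$$

For fixed $\rho>0$, consider the process $W(u,v)=(n\rho)^{-1}\sum_i\chi_iu_ig_i(\rho v_i)$ on $\mathcal V^2$. Use the metric $\|u-u'\|_\infty+\|v-v'\|_\infty$. Points of $\mathcal V$ have $\|\cdot\|_n\le1$. Hence $W$ is $CB$-Lipschitz, and its increments are sub-Gaussian with constant $CB/\sqrt n$.

Dudley's inequality ([25], Theorem 8.1.6) bounds the oscillation of such a process, with probability at least $1-2e^{-y^2}$, by a multiple of that constant times

$$\int\sqrt{\log N(x)}\,dx+y\cdot\text{diameter}.$$

Apply it on a $1/n$-net containing the origin, with $y^2=3\log n$. The Lipschitz bound extends the result to $\mathcal V^2$ and gives

$$\sup|W|\le CB(sL\log^3n/n)^{1/2}.$$

A union bound over the dyadic $\rho\in[n^{-3},2n]$ finishes the proof. □

**Lemma 6.2.** *There are constants $\tau,\varepsilon,c>0$ such that the following holds with probability at least $1-Cn^{-2}$. Let $b\in\mathcal C$, $\max_i|x_i^Tb^*-\eta_i|\le\varepsilon/2$ and $\Delta=b-b^*$, with $\|\Delta\|_*\le n$. Then, for all $u\in\mathbb C^p$,*

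$$\big|\langle Xu,X\Delta+\tau\{R(b)-R(b^*)\}\rangle\big|\le(1-c)\|Xu\|_n\|X\Delta\|_n+\varpi\|u\|_*(\|\Delta\|_*+n^{-3}),$$

*with a larger constant in $\varpi$.*

*Proof.* Choose $\tau\le1$ and $c>0$ such that $2c\le\tau M'\le1$ on a real interval containing $\mathcal I$ in its interior. Let $g_i(v)=M(\eta_i+v)-M(\eta_i)$, with $M$ continued linearly outside that interval.

Write $x_i^T\Delta=v_i+\mathrm iv_i'$, so that $|v_i'|\le2\varepsilon$. Integrate $M'$ from $x_i^Tb^*$ to $x_i^Tb$, first vertically and then horizontally. This gives

$$M(x_i^Tb)-M(x_i^Tb^*)=g_i(v_i)+\mathrm iM'(\eta_i)v_i'+O(\varepsilon|x_i^T\Delta|).$$

The responses cancel in $R(b)-R(b^*)$. Write $\omega_i=1+(\omega_i-1)$ in front of the two main terms. We have

$$\big|v_i-\tau g_i(v_i)+\mathrm i\{1-\tau M'(\eta_i)\}v_i'\big|\le(1-2c)|x_i^T\Delta| .$$

For small $\varepsilon$, the weighted error term is at most $c|x_i^T\Delta|$. The part multiplied by $\omega_i-1$ is bounded by Lemma 6.1, applied to real and imaginary parts. □

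### 6.2. Convergence of the iteration

*Proof of Proposition 4.2.* Put $F_{-1}=\emptyset$, $\ell_{-1}=1$ and

$$\Delta^t=b^t-b^*,\quad e_t=\|X\Delta^t\|_n,\quad o_t=\|\Delta^t_{(S\cup F_{t-1})^c}\|_1,\quad k_t=|F_t\triangle S| .$$

We follow the quantity $\Phi_t=(e_t^2+\ell_{t-1}o_t/4)^{1/2}$. If $|S\cup F_{t-1}|\le2s$, Condition 4 gives

$$\|\Delta^t\|_2\le\frac{2e_t}\kappa+\frac{o_t}{14\sqrt s},\qquad\|\Delta^t\|_*\le C\Big(e_t+\frac{o_t}{\sqrt s}\Big). \tag{6.1}$$

Suppose $\ell_t=\ell$. Every $j\in F_t\triangle S$ then either has $|\Delta_j^t|\ge a\ell/2$, or lies outside $S$ and has $|b_j^*|\ge a\ell/2$. Hence

$$k_t\le\frac{4\|\Delta^t\|_2^2}{a^2\ell^2}+\frac{2r}{a\ell}. \tag{6.2}$$

**Step 1: one iteration.** Let $W_t=X(b^{t+1}-b^t)-\tau R(b^t)$. Optimality in (3.2) implies

$$\operatorname{Re}\langle X(b^{t+1}-b),W_t\rangle\le\ell_t\sum_{j\notin F_t}(|b_j|-|b_j^{t+1}|),\qquad b\in\mathcal C. \tag{6.3}$$

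Let $\Gamma_t\ge0$ be the right side minus the left side at $b=b^*$. Decompose

$$W_t=X\Delta^{t+1}-\big[X\Delta^t+\tau\{R(b^t)-R(b^*)\}\big]-\tau R(b^*).$$

Use Lemma 6.2 for the square bracket, and the assumed bounds for the last term. In the penalty, $|b_j^*|-|b_j^{t+1}|$ is at most $|\Delta_j^{t+1}|$ on $S\setminus F_t$, and at most $2|b_j^*|-|\Delta_j^{t+1}|$ outside $S\cup F_t$. Provided $\|\Delta^t\|_*\le n$, we obtain

$$\begin{aligned}\Gamma_t+e_{t+1}^2+\tfrac12\ell_to_{t+1}\le{}&(1-c)e_te_{t+1}+\varpi\|\Delta^{t+1}\|_*(\|\Delta^t\|_*+n^{-3})\\&+(\upsilon|S|^{1/2}+\ell_tk_t^{1/2})\|\Delta^{t+1}\|_2+2\ell_tr .\end{aligned} \tag{6.4}$$

**Step 2: stability.** We prove by induction that

$$|S\cup F_{t-1}|\le2s,\qquad\Phi_t\le C_3\ell_t\sqrt s. \tag{6.5}$$

Since $\|Xb^*\|_n\le C$ and $r\le s$, Condition 4 gives $\|b^*\|_1\le Cs$. Also $\|b^0\|_1\le\|b^*\|_1$ and $e_0\le C$. So (6.5) holds at $t=0$ for large $C_3$.

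Assume (6.5). Then $o_t\le4C_3\sqrt s\,\Phi_t$, and (6.1) gives

$$\|\Delta^t\|_2+\|\Delta^t\|_*\le C_4\Phi_t\le n, \tag{6.6}$$

where $C_4$ depends only on $C_3$ and $\kappa$. If $F_t=\emptyset$, then $k_t\le s$. Otherwise (6.2) gives the same bound, provided $a$ is large in terms of $C_3C_4$. Thus $|S\cup F_t|\le2s$.

Put

$$\pi_t=\varpi(C_4\Phi_t+n^{-3})+\upsilon|S|^{1/2}+\ell_tk_t^{1/2},$$

and insert (6.1) at time $t+1$ into (6.4). On the right, the coefficient of $o_{t+1}$ is at most $\{3/28+o(1)\}\ell_t\le\ell_t/4$. Therefore

$$\Phi_{t+1}^2\le\Phi_{t+1}\{(1-c)\Phi_t+C_5\pi_t\}+2\ell_tr,$$

where $C_5$ depends only on $\kappa$. It follows that

$$\Phi_{t+1}\le(1-c)\Phi_t+C_5\pi_t+(2\ell_tr)^{1/2}. \tag{6.7}$$

For large $n$, we have $\pi_t\le2\ell_t\sqrt s$ and $\ell_{t+1}\ge(1-c/2)\ell_t$. The choice $C_3\ge4(C_5+1)/c$ closes the induction. Note that $C_3$ does not depend on $a$.

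**Step 3: convergence.** For $t\ge n\log n$ we have $\ell_t=\ell$. By (6.2) and (6.6),

$$\ell k_t^{1/2}\le2C_4\Phi_t/a+(2\ell r)^{1/2}.$$

For large $a$ and $n$, (6.7) becomes $\Phi_{t+1}\le(1-c/2)\Phi_t+C\Phi$. Hence $\Phi_t\le C\Phi$ and $\ell k_t^{1/2}\le C\Phi$ for all $t\ge n^2-1$. For these $t$,

$$\|\Delta^{t+1}_{S^c}\|_1\le o_{t+1}+k_t^{1/2}\|\Delta^{t+1}\|_2\le C\Phi^2/\ell .$$

Averaging gives the first two bounds in (4.1). The counting argument of (6.2), applied to $\hat b$, gives the third.

**Step 4: the averaged equation.** For $t\ge n^2$, (6.4) also gives $\Gamma_t\le C\Phi^2$. If $u$ is as in (4.2), then $b^*+u\in\mathcal C$. By (6.3),

$$-\operatorname{Re}\langle Xu,W_t\rangle\le\Gamma_t+\ell\|u_{S\setminus F_t}\|_1\le\Gamma_t+\ell^2k_t\le C\Phi^2 .$$

The admissible set of $u$ is invariant under conjugation and under multiplication by complex numbers of modulus one. So $|\langle X\bar u,W_t\rangle|\le C\Phi^2$.

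Average this over $n^2\le t<2n^2$. The terms $X(b^{t+1}-b^t)$ telescope and contribute $O(n^{-2})$. For the other terms, use

$$R_i(b^t)=R_i(b^*)-\omega_iM'(x_i^Tb^*)x_i^T\Delta^t+O(|x_i^T\Delta^t|^2).$$

The first summand contributes at most $\upsilon\|u\|_1$, and the last at most $C\Phi^2$. What remains is $\tau$ times the sum in (4.2). □

## 7. Further extensions and discussion

### 7.1. Many dispersion effects together with weak location effects

When both $s_2$ and $r\sqrt{s_2}$ diverge, our upper and lower bounds for exact recovery differ, by a factor of at most $\sqrt{s_2}$. The factor arises when the coordinatewise bound (4.3) is converted into a Euclidean one. We do not know whether it is necessary. It is not needed for approximate recovery: Theorem 4.1 gives $o(s_2)$ selection errors as soon as $\lambda_2/\{\lambda(1+r)\}\to\infty$.

### 7.2. Scope and tuning

The von Mises model, which is among the examples of [1], is not covered, since we have no statistic satisfying the first identity in (2.3) for it. The leading terms in Theorem 4.3 are those of unweighted estimating equations, and are in general not efficient.

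The results are asymptotic. The tuning constants depend on those in the Appendix, and the choice of $\lambda_2$ uses an upper bound on $r$ and, for exact recovery, on $s_2$. We have not optimized the power of $\log n$ or the number of iterations. Data-driven tuning and finite-sample behaviour remain to be studied.

## Appendix: Regularity conditions

The dimensions $p,q$, the integer $s\ge1$, the designs and the parameters may depend on $n$. The constants, intervals and functions below do not.

**Conditions**

1. The $Y_i$ are independent, and (2.2) and (2.3) hold. For some constant $K_0$, $\mathbb E\exp\{|t_c(Y_i)|/K_0\}\le2$ for all $i$ and $c$.
2. All $\eta_i$ lie in a known compact interval $\mathcal I_1$, and all $\zeta_i$ in a known compact interval $\mathcal I_2$. The functions $M_1,f_1,\dots,f_{k_0}$ are real analytic near $\mathcal I_1$, and $M_2$ is real analytic near $\mathcal I_2$. Moreover, $M_k'>0$ on $\mathcal I_k$ for $k=1,2$.
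3. All entries of $X$ and $Z$ lie in $[-1,1]$.
4. For some $\kappa>0$ and all real $u$,
$$\|Xu\|_n\ge\kappa\Big(\|u\|_2-\frac{\|u\|_1}{16\sqrt s}\Big),$$
and the same holds for $Z$. By Minkowski's inequality, these bounds extend to complex $u$.
5. $s\log(n+p+q)\log^6n/n\to0$.
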